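# The exact price of model mismatch in Q-MAP compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized maximum a posteriori (Q-MAP) decoding reconstructs $X^n$ from $Y^m=AX^n$ using weights that describe the $b$-bit quantized source. Jalali showed that weights with error at most $\epsilon b$ still give almost lossless recovery at sampling rates above $\bar d_o+3\epsilon$, where $\bar d_o$ is the upper information dimension. This paper lowers that rate and proves matching converses. Let $p_e$ be the probability that a symbol is an endpoint of the alphabet. Every rate above $\min\{\bar d_o+2\epsilon,\,1-p_e/2\}$ is shown to suffice, and a sharper rate is derived from the Rényi dimensions of the source. The resulting rate is the exact threshold for two broad families, which include sparse, hidden Markov and multifractal sources. In particular, the constant 2 is optimal. When the weights come from a probability model at Kullback–Leibler divergence at most $\epsilon b$ from the data, the threshold is exactly $\min\{\bar d_o+\epsilon,\,1-p_e/2\}$ for every stationary $\Psi^*$-mixing source on $[0,1]$.

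## I. Introduction

In compressed sensing, a vector $X^n$ drawn from a stationary source has to be reconstructed from $Y^m=AX^n$, where $A$ has fewer rows than columns. The Q-MAP decoder of Jalali and Maleki [1] searches over $b$-bit vectors. It minimizes the measurement error plus an average of weights attached to blocks of $k+1$ symbols. With ideal weights it succeeds above the upper information dimension $\bar d_o$, as does the universal decoder L-MEP of Jalali and Poor [2].

In practice the weights are learned, and so they are inexact. Jalali [3] obtained Q-MAP by linearizing L-MEP and used this link to prove two robustness results. An error of $\epsilon b$ in each weight is tolerated at rates above $\bar d_o+3\epsilon$ [3, Theorem 8]. A model at divergence $o(b)$ from the data needs no additional rate [3, Theorem 7]. These results leave two matters open:

i) how much of the increase $3\epsilon$, if any, is necessary;

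ii) what a divergence proportional to $b$ costs.

We settle the second for all $\Psi^*$-mixing sources on $[0,1]$. For the first, we find the best general constant, which is 2, and the exact threshold for two families of sources. For example, let the source be i.i.d. with law $0.9\,\delta_0+0.1\,\mathrm{Unif}[0,1]$, and let $\epsilon=0.1$. The guarantee of [3] requires rate $0.4$. The true threshold is $0.3$ for errors in the weights and $0.2$ for errors in divergence.

Most of the work lies in the converses. For each we construct a *decoy*: a vector that fits the measurements, has low cost, and can be told apart from the source by looking at $k$ consecutive symbols. Admissible weights can then favor the decoy over every vector near $X^n$.

The closest earlier converse is due to Gutman and Śpiewak [4]. They show that no decoder succeeds below $\bar d_o$ for $\Psi^*$-mixing sources whose marginals have local dimensions. Our converses reach above $\bar d_o$, where recovery is possible and the failure is caused by the weights. Mismatched priors have also been studied for message passing [5], for mean square estimation in large linear systems [6], and for posterior sampling [7]. Those works treat other decoders and other measures of mismatch.

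Several tools are borrowed. The union bound behind our sufficient rates follows [2], and its exponential tilting is the device behind the generalized mutual information [8]. The value $1-p_e/2$ is the Donoho–Tanner threshold for uniqueness in a hypercube [9]. The decoys are built by passing to a vertex of a polytope, as in [10], by resampling from a posterior, and by a second moment argument. The last is related to the energy method for projections [11], which [4] also uses.

Section II collects definitions. Section III treats errors in the weights, and Section IV treats errors in the source distribution. Section V contains the proofs, and Section VI concludes.

## II. Background

### A. Notation

Logarithms are in base 2. The source $\mathbf X=\{X_i\}$ is stationary with values in $[0,1]$. We write $P$ for the law of $X_1$ and $p_e=P(\{0,1\})$. Let $[x]_j=2^{-j}\lfloor 2^jx\rfloor$ and $\mathcal X_j=\{0,2^{-j},\dots,1\}$, and let $P_j$ be the law of $[X_1]_j$. We abbreviate $X^n$ and $Y^m$ to $X$ and $Y$, and put $|h|_n=\|h\|_2/\sqrt n$.

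The matrix $A$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $\mathbf X$, and $m/n\to R>0$. The parameters are those of [3]:
$$b=\lfloor r\log\log n\rfloor,\qquad \lambda=(\log n)^{2r},\qquad k\to\infty,\qquad k=o\Big(\frac{\log n}{\log\log n}\Big),$$
with $r>1$. Thus $4^b\le\lambda<4^{b+1}$ and $|\mathcal X_b|^{k+1}=n^{o(1)}$.

"Whp" means with probability tending to one, and $o_P(1)$ tends to zero in probability. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

### B. Measures of structuredness

Let $H_{\ell,j}=H([X_{\ell+1}]_j\mid[X^\ell]_j)$, which is non-increasing in $\ell$. The upper information dimension [2] is
$$\bar d_o=\lim_{\ell\to\infty}\limsup_{j\to\infty}H_{\ell,j}/j.$$
If $\liminf$ gives the same value, that value is the information dimension $d$.

For $\beta\in[0,1]$ define
$$\tau_j(\beta)=\frac1j\log\sum_{a:P_j(a)>0}P_j(a)^\beta,\qquad \tau(\beta)=\limsup_{j\to\infty}\tau_j(\beta),$$
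so that $\tau(\beta)/(1-\beta)$ is the upper Rényi dimension of order $\beta<1$. Put
$$\Gamma(\alpha)=\inf_{0\le\beta\le1}\{\beta\alpha+\tau(\beta)\}.$$
The choices $\beta=1$ and $\beta=0$ show that $\Gamma(\alpha)\le\min\{\alpha,1\}$.

### C. Conditional empirical entropy and the decoder

For $u\in\mathcal X_b^n$, let $\hat p_u$ be the empirical distribution of the $n-k$ blocks $u_{i-k}^i$. We call $u_{i-k}^{i-1}$ the *context* of position $i$. The conditional empirical entropy $\hat H_k(u)$ is the entropy of a symbol given its context under $\hat p_u$.

Given weights $W:\mathcal X_b^{k+1}\to\mathbb R\cup\{\infty\}$, the decoder returns a minimizer $\hat X$ over $\mathcal X_b^n$ of
$$F_W(u)=c_W(u)+e(u),\qquad c_W(u)=\frac1{n-k}\sum_{i=k+1}^nW(u_{i-k}^i),\qquad e(u)=\frac\lambda{n^2}\|Au-Y\|^2 .$$
The reference weights of [3] are $W^*(a^{k+1})=-\log\hat p_{[X]_b}(a_{k+1}|a^k)$. They equal $\infty$ on blocks that do not occur in $[X]_b$.

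### D. $\Psi^*$-mixing processes

Let $\psi^*(g)$ be the supremum of $\Pr(\mathcal A\cap\mathcal B)/(\Pr(\mathcal A)\Pr(\mathcal B))$ over all $j$ and all non-null $\mathcal A\in\sigma(X_i:i\le j)$ and $\mathcal B\in\sigma(X_i:i\ge j+g)$. As in [3], **every source in this paper is $\Psi^*$-mixing**, meaning that $\psi^*(g)\to1$. Some statements need more.

**Definition 1.** The source is *regular* if there is a constant $C$ such that

- (R1) $C^{-1}P\le \mathrm{Law}(X_{i+1}\mid X^i)\le CP$ almost surely, for all $i$;
- (R2) for all $j\ge1$, every nonzero $P_j(a)$ is at least $2^{-Cj}$.

Condition (R1) holds for memoryless sources, and for hidden Markov sources driven by a finite chain with positive transition probabilities.

## III. Robustness to errors in the weights

Let $\mathcal W$ be a class of weights, which may depend on $X$.

**Definition 2.** The rate $R$ is *sufficient* for $\mathcal W$ if there is $\theta>0$ such that whp, for all $W\in\mathcal W$ at once, every minimizer of $F_W$ has $|\hat X-X|_n\le2^{-\theta b}$.

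The rate $R$ *fails* for $\mathcal W$ if there are $\delta>0$ and weights $W$, chosen without knowledge of $A$, such that whp $W\in\mathcal W$ and every minimizer of $F_W$ has $|\hat X-X|_n\ge\delta$.

The class considered in [3, Theorem 8] is
$$\mathcal W_\infty(\epsilon)=\{W:\ W^*-\epsilon b\le W\le W^*+\epsilon b\}.$$

**Question 1.** What is the smallest rate above which all weights in $\mathcal W_\infty(\epsilon)$ recover the source?

Our first result replaces $3\epsilon$ by $2\epsilon$ for every source, and goes further for regular ones.

**Theorem 1.** *Let $\epsilon\ge0$. Every rate $R>\min\{\bar d_o+2\epsilon,\ 1-p_e/2\}$ is sufficient for $\mathcal W_\infty(\epsilon)$. If the source is regular, so is every rate above*
$$R_\infty(\epsilon)=\min\{\Gamma(\bar d_o+2\epsilon),\ 1-p_e/2\}.$$

The proof is in Section V-B.

The next theorem shows that $R_\infty(\epsilon)$ is exact for each source in two families. For a binary word $v$, let $I_v$ be the dyadic interval of numbers whose expansion starts with $v$.

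**Theorem 2.** *Let $\epsilon>0$, and let the source be regular with information dimension $d<1$. Assume that, for some $c\in(0,1]$, one of the following holds:*

*(a) $P\ge c\,\mathrm{Leb}$ on $[0,1]$;*

*(b) $P$ has no atoms, and $P(I_{vw})\ge c\,P(I_v)P(I_w)>0$ for all binary words $v,w$.*

*Then $R_\infty(\epsilon)>d$, and every rate $R\in(d,R_\infty(\epsilon))$ fails for $\mathcal W_\infty(\epsilon)$. In case (a),*
$$R_\infty(\epsilon)=\min\{d+2\epsilon,\ 1-p_e/2\}.$$

The proof is in Section V-C.

**Remark 1.** Each of (a) and (b) implies (R2), so memoryless sources of either kind are regular. For the sparse law $(1-p)\delta_0+p\,\mathrm{Unif}[0,1]$, the threshold is $\min\{p+2\epsilon,(1+p)/2\}$. If the binary digits of $X_1$ are i.i.d. Bernoulli$(p)$ with $0<p<1/2$, then (b) holds, $d=h_2(p)$ with $h_2$ the binary entropy, and the threshold is nonlinear in $\epsilon$:
$$R_\infty(\epsilon)=h_2\Big(\min\Big\{\frac12,\ p+\frac{2\epsilon}{\log((1-p)/p)}\Big\}\Big).$$

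**Remark 2.** The constant 2 remains optimal if the weights must be nonnegative. Take a memoryless source whose law is the average of Lebesgue measure and the Cantor measure. Then $P_b(a)\le C2^{-b\log_32}$. For small $\epsilon$, Lemma 2 below shows that whp all of $\mathcal W_\infty(\epsilon)$ is nonnegative, while the threshold is $d+2\epsilon$.

## IV. Robustness to errors in the source distribution

Learned weights usually have the form $W=-\log q(a_{k+1}|a^k)$ for a probability kernel $q$. The conditional divergence of $q$ from the data is
$$D(q)=\sum_{a^{k+1}}\hat p_{[X]_b}(a^{k+1})\log\frac{\hat p_{[X]_b}(a_{k+1}|a^k)}{q(a_{k+1}|a^k)}=c_W([X]_b)-\hat H_k([X]_b).$$
Define
$$\mathcal W_{\rm KL}(\epsilon)=\{-\log q:\ D(q)\le\epsilon b\}.$$
Bounding the divergence between joint laws on $\mathcal X_b^{k+1}$, as in [3, Theorem 7], gives the same class. Indeed, the joint divergence is at least $D(q)$, with equality when the model gives the contexts their empirical law.

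**Question 2.** What is the smallest rate above which all models at divergence at most $\epsilon b$ recover the source?

Here the answer needs neither regularity nor the existence of the information dimension.

**Theorem 3.** *Consider any stationary $\Psi^*$-mixing source on $[0,1]$. For $\epsilon>0$, put*
$$R_{\rm KL}(\epsilon)=\min\{\bar d_o+\epsilon,\ 1-p_e/2\}.$$
*Every rate $R>R_{\rm KL}(\epsilon)$ is sufficient for $\mathcal W_{\rm KL}(\epsilon)$. Every rate $R<R_{\rm KL}(\epsilon)$ fails, with deterministic weights, along an infinite sequence of blocklengths. If the information dimension exists, it fails along the full sequence.*

The two halves are proved in Sections V-B and V-D.

**Remark 3.** Weights in $\mathcal W_\infty(\epsilon)$ that come from a probability kernel belong to $\mathcal W_{\rm KL}(\epsilon)$. For them, one third of the rate increase prescribed in [3] is enough.

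## V. Proofs

### A. Preliminary lemmas

We use the following standard facts [12]–[14]. Here $w(K)=\mathrm E\max_{h\in K}\langle g,h\rangle$ with $g\sim\mathcal N(0,I)$.

- (G1) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Whp $\|A\|\le(2+\sqrt R)\sqrt n$. Any fixed set of at most $(1-c)m$ columns of $A$ has least singular value at least $c'\sqrt n$ whp.
- (G2) For a closed subset $S$ of the unit sphere, $\mathrm E\min_{h\in S}\|Ah\|\ge\sqrt{m-1}-w(S)$.
- (G3) For compact $K$, $\mathrm E\min_{\|y\|=1}\max_{h\in K}\langle y,Ah\rangle\ge w(K)-\sqrt m\max_{h\in K}\|h\|$.

We always assume the bound on $\|A\|$. It gives
$$\|Av-Y\|=O(n2^{-b})\ \text{ and }\ \|u-v\|_\infty\le2^{-b}\quad\Longrightarrow\quad e(u)=O(1).\tag{1}$$
By comparing volumes, a ball of radius $2^{-j}\sqrt N$ in $\mathbb R^N$ meets at most $C^N$ dyadic cubes of side $2^{-j}$.

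For every sub-probability kernel $q$, Gibbs' inequality gives $c_{-\log q}(u)\ge\hat H_k(u)$, with equality for the empirical kernel of $u$. In particular, $c_{W^*}\ge\hat H_k$. Also $\sum_u2^{-(n-k)c_{-\log q}(u)}\le|\mathcal X_b|^k$, and there are only $2^{o(n)}$ empirical kernels. Hence, uniformly in $t$,
$$|\{u:\hat H_k(u)\le t\}|\le2^{nt+o(n)}.\tag{2}$$

Let $q_\ell$ be the average of the conditional law of $[X_{\ell+1}]_b$ given $[X^\ell]_b$ (arbitrary on null contexts) and the uniform law on $\mathcal X_b$. Put $\kappa=-\log q_\ell$. Then
$$0\le\kappa\le b+2,\qquad H_{\ell,b}\le\mathrm E\,\kappa([X^{\ell+1}]_b)\le H_{\ell,b}+1.$$

**Lemma 1.** *Fix $\eta\in(0,1)$.*

*(i) For every $\ell$ there are $c,C$ such that, for all measurable $f:[0,1]^{\ell+1}\to[0,1]$ and all finite index sets $I$,*
$$\Pr\Big(\Big|\frac1{|I|}\sum_{i\in I}f(X_i^{i+\ell})-\mathrm Ef\Big|>\eta\Big)\le Ce^{-c|I|}.$$

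*(ii) For every sufficiently large $\ell$ there are sets $\mathcal T_n$, containing $X$ whp, such that for all $0\le j\le b$ and all $v$,*
$$\Pr(X\in\mathcal T_n,\ [X]_j=v)\le2^{-n(H_{\ell,j}-\eta j-3)}.$$

*(iii) For every sufficiently large $\ell$, whp $H_{\ell,b}-2\eta b\le\hat H_k([X]_b)\le(\bar d_o+\eta)b$.*

*Proof.* (i) Choose $g$ with $\psi^*(g)\le e^{\eta^2}$, and split $I$ into classes by rank modulo $\ell+g$. In a class of size $N$, the joint law of the blocks is at most $e^{\eta^2N}$ times the product law. Hoeffding's inequality bounds the deviation probability for that class by $2e^{-\eta^2N}$.

(ii) Choose $g$ with $\psi^*(g)\le2$ and put $L=\ell+1$. Take $N=\lfloor n/(L+g)\rfloor$ blocks of length $L$ separated by gaps of length $g$. For large $\ell$ and $n$, we have $NL\ge(1-\eta/2)n$.

Let $Q_j$ be the average of the law of $[X^L]_j$ and the uniform law on $\mathcal X_j^L$. The function $f_j=-\log Q_j([\cdot]_j)$ lies in $[0,2L(j+1)]$ and has mean at least $H([X^L]_j)\ge LH_{\ell,j}$. Let $\mathcal T_n$ consist of the vectors whose block average of $f_j$ is at least $L(H_{\ell,j}-\eta(j+1)/2)$ for every $j\le b$. By (i), $X\in\mathcal T_n$ whp.

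Mixing gives $\Pr([X]_j=v)\le4^N\prod_{\rm blocks}Q_j$. If the cell of $v$ meets $\mathcal T_n$, then since $H_{\ell,j}\le j+1$, this is at most $4^n2^{-n(H_{\ell,j}-\eta(j+1))}$.

(iii) The lower bound follows from (2) and from (ii) with $j=b$. For the upper bound, (i) gives $\hat H_k([X]_b)\le c_\kappa([X]_b)=H_{\ell,b}+o_P(b)$. ∎

**Lemma 2.** *For a regular source, $H_{\ell,j}=H(P_j)+O(1)$. Moreover, whp*
$$|W^*(a^{k+1})+\log P_b(a_{k+1})|\le C$$
*for all blocks whose symbols have positive $P_b$-probability, and $W^*=\infty$ on all other blocks.*

*Proof.* The first claim follows from (R1), and the last is immediate. Let $\#(v)$ count the occurrences of a word $v$ in $[X]_b$. For $|v|\le k$ and a symbol $a$, the difference
$$\#(va)-\sum_{i<n}\mathbf 1\{v\text{ ends at }i\}\Pr([X_{i+1}]_b=a\mid X^i)$$
is a martingale sum of variance at most $n$. There are $n^{o(1)}$ such differences, so whp all have absolute value at most $n^{2/3}$. By (R1),
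$$C^{-1}P_b(a)(\#(v)-1)-n^{2/3}\le\#(va)\le CP_b(a)\#(v)+n^{2/3}.$$
For words whose symbols have positive probability, (R2) and induction give $\#(v)\ge n(2^{-Cb}/4C)^{|v|}=n^{1-o(1)}$. The error terms are therefore negligible. ∎

Call $u$ *consistent* if $e(u)\le b^2$. Since $\Pr(\chi_m^2\le mx)\le(ex)^{m/2}$, for fixed $u$ and $X$ we have
$$\Pr{}_A(u\text{ is consistent})\le\big(Cb2^{-b}/|u-X|_n\big)^m.\tag{3}$$

**Lemma 3.** *(i) Let $\mathcal S\subset\mathcal X_b^n$ be deterministic with $|\mathcal S|\le2^{nbR_0}$, and let $0<\theta<1-R_0/R$. Whp every consistent $u\in\mathcal S$ has $|u-X|_n\le2^{-\theta b}$.*

*(ii) Suppose the information dimension $d$ exists and $R>d$. For every $\eta>0$, whp every consistent $u$ has $\hat H_k(u)\ge(d-\eta)b$.*

*Proof.* Part (i) is (3) with a union bound.

For (ii), assume $\eta<d$ and put $d'=d-\eta/2$. Lemma 1(ii) and the cube count give, for every fixed $u$ and $j\le b$,
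$$\Pr(X\in\mathcal T_n,\ |X-u|_n\le2^{-j})\le C^n2^{-nd'j}.$$
Split according to the shells $2^{-j-1}<|X-u|_n\le2^{-j}$, $0\le j<b$, and the ball of radius $2^{-b}$. By (3) and $m\ge d'n$,
$$\Pr(X\in\mathcal T_n,\ u\text{ consistent})\le\sum_{j=0}^bC^n2^{-nd'j}(Cb2^{j-b})^m\le2^{-nd'b+o(nb)}.$$
By (2), only $2^{n(d-\eta)b+o(n)}$ vectors violate the claimed bound. A union bound finishes the proof. ∎

A *marker* is a Lipschitz function $\phi:[0,1]\to[0,1]$ together with a number $\gamma>0$, both independent of $n$. A context $a^k$ is *marked* if
$$\frac1k\sum_{i=1}^k\phi(a_i)\ge\mathrm E\phi(X_1)+\gamma.$$
Let $\mu(u)$ be the fraction of the $n-k$ contexts of $u$ that are marked.

**Lemma 4.** *(i) For every marker, $\mu(u)\le C|u-X|_n+o_P(1)$, uniformly in $u$.*

*(ii) Let $P(\{t\})=0$ and $\eta>0$. There is $\delta>0$ such that whp every $u\in[0,1]^n$ with $|u-X|_n\le\delta$ has at most $\eta n$ coordinates within $2^{-b}$ of $t$.*

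*Proof.* (i) With sums taken over one context window,
$$\gamma\mathbf 1\{\text{marked}\}\le\Big|\frac1k\sum\phi(X_i)-\mathrm E\phi(X_1)\Big|+\frac{\mathrm{Lip}(\phi)}k\sum|u_i-X_i|.$$
Average over windows and apply Lemma 1(i).

(ii) Choose $\zeta$ with $P([t-2\zeta,t+2\zeta])<\eta/2$. Whp at most $\eta n/2$ of the $X_i$ lie in this interval. Every other coordinate in question has $|u_i-X_i|\ge\zeta$, and there are at most $\delta^2n/\zeta^2$ of those. ∎

Fix a point $t\in(0,1)$ that is not an atom of $P$. For an integer $M$, consider the polytope
$$\mathcal P_M=\{v\in[0,1]^n:\ Av=Y,\ v_i=t\text{ whenever }M\text{ divides }i\}.$$
Attach to it a marker with $\phi=1$ near $t$ and $\mathrm E\phi(X_1)\le\gamma=1/(4M)$. For large $n$, every $v\in\mathcal P_M$ then has $\mu([v]_b)=1$. A vertex of $\mathcal P_M$ has at most $m$ coordinates in $(0,1)$ besides the prescribed ones.

**Lemma 5.** *If $R<1-p_e/2$, there is $C_0$ such that, for each sufficiently large $M$, whp $\mathcal P_M$ contains a point $v$ with $|v-X|_n\le C_0/\sqrt M$.*

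*Proof.* Fix $R'\in(R,1-p_e/2)$. Choose $\zeta>0$ and $T$ with
$$\mathrm E\min\{g_1^2,T^2\}\,\big(P([\zeta,1-\zeta])+p_e/2\big)>R'.$$
Let $Q_i$ be $[-T,T]$ if $X_i\in[\zeta,1-\zeta]$, $[0,T]$ if $X_i=0$, and $[-T,0]$ if $X_i=1$. Set $Q_i=\{0\}$ in all other cases, and also whenever $M$ divides $i$. Put
$$K=\Big\{h\in\prod_iQ_i:\ \|h\|^2\le R'n\Big\}.$$

The projection $\Pi g$ of $g$ onto $\prod_iQ_i$ satisfies $\langle g,\Pi g\rangle\ge\|\Pi g\|^2$. For large $M$, whp $\|\Pi g\|^2\ge R'n$. Scaling $\Pi g$ down into $K$ shows that $w(K)\ge(R'-o(1))n$, whp over $X$.

By (G3) and (G1), whp the support function of $AK$ is at least $cn$ on the unit sphere, where $c=(R'-\sqrt{RR'})/2$. Since $AK$ is convex and compact, it contains the centered ball of radius $cn$.

Let $z_i=t-X_i$ if $M$ divides $i$, and $z_i=0$ otherwise. Then $\|Az\|\le3n/\sqrt M$, so $Ah=-Az$ for some $h\in\frac{3}{c\sqrt M}K$. For large $M$ we have $\|h\|_\infty\le\zeta$, and $v=X+z+h$ is the required point. ∎

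### B. Proof of Theorem 1 and of sufficiency in Theorem 3

By (1), every minimizer satisfies $F_W(\hat X)\le c_W([X]_b)+O(1)$. Fix $\eta>0$ and apply Lemma 1(iii). Whp, for all $W\in\mathcal W_\infty(\epsilon)$,
$$\hat H_k(\hat X)+e(\hat X)\le c_{W^*}(\hat X)+e(\hat X)\le(\bar d_o+2\epsilon+\eta)b.\tag{4}$$
Likewise, for all $W\in\mathcal W_{\rm KL}(\epsilon)$,
$$\hat H_k(\hat X)+e(\hat X)\le F_W(\hat X)\le(\bar d_o+\epsilon+\eta)b.$$
In both cases $\hat X$ is consistent. By (2) and Lemma 3(i), rates above $\bar d_o+2\epsilon$ and $\bar d_o+\epsilon$, respectively, are sufficient.

Suppose that the source is regular, and put $\alpha=\bar d_o+2\epsilon+2\eta$. By (4) and Lemma 2, $\hat X$ lies in
$$\mathcal S=\Big\{u:\ \prod_{i>k}P_b(u_i)\ge2^{-(n-k)\alpha b}\Big\}.$$
Summing $\prod_{i>k}P_b(u_i)^\beta$ over $\mathcal S$ gives
$$|\mathcal S|\le|\mathcal X_b|^k\,2^{(n-k)b(\beta\alpha+\tau_b(\beta))}.$$
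Lemma 3(i) now covers every $R>\Gamma(\bar d_o+2\epsilon)$.

Finally, let $R>1-p_e/2$. The error $h=\hat X-X$ lies in the cone defined by $h_i\ge0$ where $X_i=0$ and $h_i\le0$ where $X_i=1$. The projection of $g$ onto this cone has mean squared norm $(1-p_e/2+o_P(1))n$, which bounds the squared width of its set of unit vectors. By (G2) and (G1), whp $\|Ah\|\ge c\sqrt n\|h\|$ on the whole cone. Consistency then gives $|h|_n\le Cb2^{-b}$. ∎

### C. Proof of Theorem 2

In case (a), $\tau(\beta)=1-\beta$, so $\Gamma(\alpha)=\min\{\alpha,1\}$. Since $d\le1-p_e$ and $d<1$, we get $R_\infty(\epsilon)>d$.

In case (b), the sequence $j\tau_j(\beta)+\beta\log c$ is superadditive, and the $\tau_j$ are uniformly Lipschitz by (R2). Hence $\tau_j\to\tau$ uniformly on $[0,1]$. We have $\tau(0)=1$, and $\tau(\beta)\ge(1-\beta)d$ because Rényi entropies decrease with their order. It follows again that $R_\infty(\epsilon)>d$.

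Fix $R\in(d,R_\infty(\epsilon))$. It suffices to find a marker and a constant $\alpha<d+2\epsilon$ such that whp there is a *decoy* $u^\circ\in\mathcal X_b^n$, meaning
$$e(u^\circ)=O(1),\qquad\mu(u^\circ)=1-o(1),\qquad c_{W^*}(u^\circ)\le\alpha b.\tag{5}$$

To see this, let $W=W^*-\epsilon b$ on blocks with a marked context, and $W=W^*+\epsilon b$ elsewhere. Then
$$c_W(u)=c_{W^*}(u)+\epsilon b\,(1-2\mu(u)).$$
By (5), every minimizer has $F_W(\hat X)\le(\alpha-\epsilon+o(1))b$. As $c_W\ge-\epsilon b$, it is consistent, and Lemma 3(ii) gives $c_{W^*}(\hat X)\ge(d-\eta)b$. Therefore
$$2\epsilon\,\mu(\hat X)\ge d+2\epsilon-\alpha-\eta-o(1).$$
For small $\eta$, Lemma 4(i) yields $|\hat X-X|_n\ge\delta$ for a fixed $\delta>0$.

We construct decoys in three cases. Auxiliary randomness is used only to prove their existence. A decoy remains one when rows of $A$ are deleted, so we may increase $R$ slightly and assume $R\ne1-p_e$.

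#### 1) Case (a) with $R>1-p_e$

Let $B=\{i:X_i\in\{0,1\}\}$. The function $\sum_{i\in B}|v_i-X_i|$ is affine on $[0,1]^n$. Let $v$ be a vertex of $\mathcal P_M$ that minimizes it. By Lemma 5,
$$\|(v-X)_B\|_2^2\le\|(v-X)_B\|_1\le C_0n/\sqrt M.$$
There are $(1-p_e+o_P(1))n$ columns outside $B$, so their least singular value is at least $c'\sqrt n$. Since $A(v-X)=0$, we obtain $|v-X|_n\le CM^{-1/4}$, with $C$ independent of $M$.

Fix $\eta>0$ and take $M$ large. By Lemma 4(ii), at most $\eta n$ coordinates of $v$ lie at an endpoint that is not an atom. Since $v$ is a vertex, all but $(R+3\eta)n$ of its coordinates lie at endpoints that are atoms.

Let $u^\circ=[v]_b$, with the symbol $1$ replaced by $1-2^{-b}$ if $P(\{1\})=0$. By Lemma 2 and (a), the coordinates at atoms have weight $O(1)$, and the others have weight at most $b+O(1)$. Thus (5) holds with $\alpha=R+4\eta$, which is below $d+2\epsilon$ for small $\eta$.

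#### 2) Case (a) with $R<1-p_e$

*Construction.* Choose $\vartheta\in(0,1)$, and then $\zeta,\eta>0$, so that
$$R<\alpha_0:=(1-\vartheta)d+\vartheta(1-p_e)<d+2\epsilon,$$
$$s:=(1-\vartheta)d+\vartheta P([\zeta,1-\zeta])-\eta>R.$$
Let $I$ consist of the indices $\lceil j/\vartheta\rceil\le n$, $j\ge1$, and put $G=\{i\in I:X_i\in[\zeta,1-\zeta]\}$.

Define $V$ by $V_i=X_i$ off $I$ and $V_i=0$ on $I\setminus G$. On $G$, let the $V_i$ be independent and uniform on $[-\zeta/4,\zeta/4]$. Let
$$\tilde Y=AV+\Xi,\qquad \Xi\sim\mathcal N(0,\sigma^2I_m),\qquad\sigma=\sqrt n\,2^{-b},$$
with $\Xi$ independent of everything else. Let $V'$ be a conditionally independent copy of $V$ given $(A,X_I,\tilde Y)$. Set
$$v=X+V'-V,\qquad h=(V'-V)\mathbf 1_I,\qquad X'=v-h.$$

Then $v\in[0,1]^n$, and $X'$ has the law of $X$. Both $\tilde Y-AV$ and $\tilde Y-AV'$ have the law of $\Xi$, so (1) gives $e([v]_b)=O(1)$ whp.

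By Lemmas 1(i) and 2, the coordinates off $I$ have average weight $(d+o_P(1))b$. A coordinate in $I$ has weight $O(1)$ if $X_i$ is an endpoint, and at most $b+O(1)$ otherwise. Hence $c_{W^*}([v]_b)\le(\alpha_0+o_P(1))b$. It remains to find a marker.

*The displacement $h$ is not small.* Let $\nu$ be the law of $V$ given $X_I$. By (R1), its marginal off $I$ is at most $C^n$ times a product of copies of $P$. Let $\mathcal T$ be the set of $w$ satisfying
$$\sum_{i\notin I}-\log P_j([w_i]_j)\ge n\big((1-\vartheta)d-\eta/2\big)j-Cn\qquad(1\le j\le b).$$
By Lemma 1(i) and (R2), whp $V,V'\in\mathcal T$. Also whp $|G|\ge(\vartheta P([\zeta,1-\zeta])-\eta/2)n$, and we restrict to such $X_I$. The cube count then gives, for every $z$ and $j\le b$,
$$\nu\{w\in\mathcal T:\ |w-z|_n\le2^{-j}\}\le C^n2^{-jsn}.\tag{6}$$

Let $\varphi$ be the density of $\Xi$. The conditional law of $V'$ is $\varphi(\tilde Y-Aw)\nu(dw)/f(\tilde Y)$, where $f$ is the density of $\tilde Y$ given $(A,X_I)$. Whp $\tilde Y$ lies in the ball of radius $4n$, whose volume is at most $(C\sqrt n)^m$. Hence whp $f(\tilde Y)\ge(2C\sqrt n)^{-m}$.

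For fixed $V$ and $w$, averaging over $A$ and $\Xi$ gives
$$\mathrm E\,\varphi(\tilde Y-Aw)=\big(2\pi(\|V-w\|^2+2\sigma^2)\big)^{-m/2}.$$
Consequently,
$$\Pr(|h|_n\le\delta_0)\le o(1)+C^n\,\mathrm E\int_{\mathcal T}\frac{\mathbf 1\{|(w-V)\mathbf 1_I|_n\le\delta_0\}}{\max\{|w-V|_n,\,2^{-b}\}^m}\,\nu(dw).$$

By (6), the region $|w-V|_n\le2^{-j_0}$ contributes at most $C^n\sum_{j\ge j_0}2^{-j(sn-m)}$. This tends to zero for a large constant $j_0$. The coordinates in $G$ are uniform under $\nu$, so the remaining region contributes at most $C^n2^{j_0m}(C\delta_0)^{c'n}$. This tends to zero for a small constant $\delta_0$. Thus whp $|h|_n>\delta_0$.

*The marker.* Apply one signed permutation of $G$ to the coordinates of $V$ and $V'$ and to the columns of $A$. This preserves the joint law and leaves $X$, $X'$ and $\tilde Y$ unchanged. So, given $(X,X')$, the law of $h$ is invariant under signed permutations of $G$.

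In a window of length $k$, the average of $X_i'h_i$ therefore has mean zero and variance $O(1/k)$. The values $h_i^2$ at the points of $G$ in the window form a sample without replacement from $(h_i^2)_{i\in G}$. By Lemma 1(i), $G$ has density $|G|/n+o_P(1)$ in the window. Hence
$$\frac1k\sum_{\rm window}v_i^2=\mathrm EX_1^2+|h|_n^2+o_P(1),$$
with error bounds that do not depend on the position of the window. For $\phi(x)=x^2$ and $\gamma=\delta_0^2/2$, we get $\mu([v]_b)\to1$ in probability. So $[v]_b$ is a decoy.

#### 3) Case (b)

*Choice of digits.* Fix $R<s_1<s<\Gamma(d+2\epsilon)$. For large $L$ we have $H(P_L)<sL<L$. Hence there is $\beta\in(0,1)$ for which the law $\nu\propto P_L^\beta$ on binary words of length $L$ has entropy $sL$.

Put $\alpha_L=-\frac1L\mathrm E_\nu\log P_L$. Then $s=\beta\alpha_L+\tau_L(\beta)$, and the definition of $\Gamma$ gives
$$\beta(d+2\epsilon-\alpha_L)\ge\Gamma(d+2\epsilon)-s-\|\tau-\tau_L\|_\infty.$$
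We can therefore fix $L$, then a small $\zeta>0$, and then $\alpha$, such that
$$\alpha_L+\frac{\log(1/c)}L+C\big(1-P([\zeta,1-\zeta])\big)<\alpha<d+2\epsilon,\tag{7}$$
where $C$ is the constant in (R2). We also require $P([\zeta,1-\zeta])>\max\{1/2,R/s_1\}$. Put $G=\{i:X_i\in[\zeta,1-\zeta]\}$ and $N=|G|$. Whp $m\le s_1N$.

*Constants.* Choose $x_1\in(0,1)$ with $(1-x^2)/2\ge\sqrt{s_1}\ln(1/x)$ on $[x_1,1]$. Choose $\eta\in(0,1/4]$ with
$$\frac{(1-2\eta)^2}{1+\eta^2}\ge\sqrt{s_1},\qquad(1+\eta)^2x_1^{1-s_1}\le1.$$
Let $g_i$, $i\in G$, be independent standard Gaussians conditioned on $|g_i|\le T$. Take $T\ge1$ so large that each conditioning event has probability at least $1/(1+\eta)$ and $\mathrm Eg_i^2>(1-\eta)^2$. Put
$$\vartheta=\zeta/(2T),\qquad\omega=2^{1-J}/\vartheta,\qquad x_0=4\omega/\eta.$$
The integer $J$ is a constant fixed below, large enough that $\omega\le\eta$ and $x_0<x_1$.

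*Construction.* For $i\in G$, independently, let $\xi_i\in[0,1)$ have i.i.d. blocks of $L$ digits with law $\nu$, and let $U_i$ be uniform on $[0,1]$. Define
$$v_i=2^{-J}\Big(\big\lfloor2^J(X_i+\vartheta g_i)-\mathrm E\xi_i+U_i\big\rfloor+\xi_i\Big),$$
and put $v_i=X_i$ off $G$. We view $h=v-X$ as a vector in $\mathbb R^G$. It satisfies
$$h_i=\vartheta g_i+\chi_i,\qquad\mathrm E[\chi_i\mid g_i,X]=0,\qquad|\chi_i|\le\vartheta\omega.$$
In particular, $v_i\in(0,1)$ on $G$. The displacement is nearly Gaussian at coarse scales, while the digits of $v_i$ after the first $J$ are those of $\xi_i$.

By Lemma 2, hypothesis (b), the law of large numbers and (7), whp $c_{W^*}([v]_b)\le\alpha b$. Given $X$, the $v_i$ are independent, and $\mathrm E[v_i^2\mid X]\ge X_i^2+\vartheta^2/2$ on $G$. By Lemma 1(i), the marker $\phi(x)=x^2$, $\gamma=\vartheta^2/8$ has $\mu([v]_b)=1-o(1)$ whp.

Let $\mathcal G$ be the event that these two properties hold, together with the following:

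- $(1-\eta)\sqrt N\le\|g\|\le2\sqrt N$;
- at each of the first $2b$ block positions, the $N$ digit blocks of $\xi$ have joint probability at most $2^{-s_1LN}$.

Whp $\Pr(\mathcal G\mid X)\ge1/2$, and we fix such an $X$. On $\mathcal G$,
$$(1-2\eta)\vartheta\sqrt N\le\|h\|\le3\vartheta\sqrt N.$$
By the cube count, for $\rho\ge4^{-b}$ and any ball $\mathcal B$ of radius $\rho\sqrt N$,
$$\Pr(\xi\in\mathcal B\text{ and the digit condition holds})\le C^N\rho^{s_1N},\tag{8}$$
where $C$ depends only on $L$. We must show that some outcome in $\mathcal G$ fits the measurements.

*An angle bound.* For a unit vector $z$, let $\Theta=\mathrm{dist}(h,\mathbb Rz)/\|h\|$. We claim that, for large $n$ and uniformly in $z$,
$$\Pr(\mathcal G,\ \Theta\le x)\le n\,x^m\qquad(4^{-b}\le x\le1).\tag{9}$$

First let $x\ge x_1$. Symmetric truncation does not increase the Gaussian moment generating function. With Hoeffding's lemma for $\chi_i$, this shows that $\langle h,z\rangle$ is sub-Gaussian with variance proxy $\vartheta^2(1+\eta^2)$. The probability in (9) is then at most
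$$2\exp\Big(-\frac{(1-2\eta)^2(1-x^2)N}{2(1+\eta^2)}\Big)\le2x^{s_1N}.$$

For smaller $x$, note that the event in (9) implies $\mathrm{dist}(g,\mathbb Rz)\le(x+4\omega)\|g\|$. For an untruncated Gaussian vector, the squared sine of the angle to $z$ is Beta$(\frac{N-1}2,\frac12)$. Rescaling the Beta integral shows that the sine is at most $y$ with probability at most $y^{N-1}$. Therefore
$$\Pr\big(\mathrm{dist}(g,\mathbb Rz)\le y\|g\|\big)\le(1+\eta)^Ny^{N-1}.\tag{10}$$
If $x_0\le x\le x_1$, then $x+4\omega\le(1+\eta)x$, and (10) gives the bound $x^{s_1N-1}$.

Finally let $4^{-b}\le x<x_0$. By (10), the necessary condition on $g$ has probability at most $2^N(2x_0)^{N-1}$. The event also puts $h$ in one of at most $2/x$ fixed balls of radius $6x\vartheta\sqrt N$ centered on $\mathbb Rz$. Given $g$ and $U$, this puts $\xi$ in one of at most $2/x$ balls of radius $\frac{48x}{\eta x_0}\sqrt N$. Since $\xi$ is independent of $(g,U)$, (8) gives the total bound
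$$\frac1{xx_0}\big(C'x_0^{1-s_1}\big)^Nx^{s_1N},$$
with $C'$ independent of $J$. Fix $J$ so that $C'x_0^{1-s_1}\le1$. Since $m\le s_1N$ and $4^b=n^{o(1)}$, (9) follows in all three ranges.

*Second moment.* Let $\varpi$ be the law of $h/\|h\|$ given $\mathcal G$. Put $\sigma=4^{-b}$ and
$$Z=\int\exp\big(-\|Az\|^2/2\sigma^2\big)\,\varpi(dz).$$
Gaussian integration gives $\mathrm EZ=(1+\sigma^{-2})^{-m/2}$ and
$$\frac{\mathrm EZ^2}{(\mathrm EZ)^2}=\iint\Big(1-\frac{\langle z,z'\rangle^2}{(1+\sigma^2)^2}\Big)^{-m/2}\varpi(dz)\varpi(dz').$$
The integrand is at most $\max\{\Theta,\sigma\}^{-m}$, where $\Theta$ is the sine of the angle between $z$ and $z'$. By (9), the ratio is at most
$$1+\int_\sigma^1mx^{-m-1}\cdot2nx^m\,dx\le n^3.$$

By the Paley–Zygmund inequality, $Z\ge\mathrm EZ/2$ with probability at least $1/(4n^3)$. On that event,
$$\Lambda(A):=\inf_{\mathcal G}\frac{\|Ah\|}{\|h\|}\le\sigma\sqrt{m\ln(1+\sigma^{-2})+2\ln2}=O(4^{-b}\sqrt{nb}).$$
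The function $\Lambda$ is 1-Lipschitz in the Frobenius norm. By (G1), its mean exceeds this bound by at most $O(\sqrt{\log n})$, and whp
$$\Lambda(A)\le O(4^{-b}\sqrt{nb})+n^{1/4}=o(2^{-b}\sqrt n).$$
Since $\|h\|\le\sqrt n$, some outcome in $\mathcal G$ has $\|Av-Y\|\le n2^{-b}$. By (1), its quantization is a decoy. ∎

### D. Proof of the converse in Theorem 3

Let $R<R_{\rm KL}(\epsilon)$. Choose $\eta\in(0,1)$ with $3\eta<\epsilon$ and $R<\bar d_o+\epsilon-5\eta$. Fix $\ell$ as in Lemma 1(iii). Fix $t$, $M$ and the marker attached to $\mathcal P_M$ as in Lemma 5.

For a context $a^k$, let $\bar\kappa(a^k)$ be the average of $\kappa$ over its blocks of length $\ell+1$, and put
$$\Delta(a^k)=(\epsilon-3\eta)b+\big(H_{\ell,b}-\bar\kappa(a^k)\big)_+.$$
The second term charges a context for being cheaper than a typical one. Define the deterministic kernel
$$q(\cdot|a^k)=\begin{cases}\frac12\mathrm{Unif}\{0,[t]_b,1\}+\frac12\mathrm{Unif}(\mathcal X_b),&a^k\text{ marked},\\[1mm]2^{-\Delta(a^k)}q_\ell(\cdot|a_{k-\ell+1}^k)+\big(1-2^{-\Delta(a^k)}\big)\delta_{[t]_b},&\text{otherwise},\end{cases}$$
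and let $W=-\log q$. Also put
$$S(u)=\frac1{n-k}\sum_{i>k}\big(\kappa(u_{i-\ell}^i)+\Delta(u_{i-k}^{i-1})\big).$$

*The model is admissible.* By Lemma 1(i), the average of $\kappa$ along $[X]_b$ is $H_{\ell,b}+o_P(b)$. Since $k\to\infty$, the same lemma gives $\mathrm E|\bar\kappa([X^k]_b)-H_{\ell,b}|=o(b)$. By Lemma 4(i), $\mu([X]_b)=o_P(1)$. Hence
$$c_W([X]_b)\le S([X]_b)+(b+2)\mu([X]_b)=H_{\ell,b}+(\epsilon-3\eta)b+o_P(b).$$
Subtracting the lower bound in Lemma 1(iii) shows that $D(q)\le\epsilon b$ whp.

*Vectors near $X$ are expensive.* For any $u$, the averages of $\kappa$ and of $\bar\kappa$ along $u$ differ by $O(kb/n)$. Since $\Delta\ge(\epsilon-3\eta)b+H_{\ell,b}-\bar\kappa$, we get
$$S(u)\ge H_{\ell,b}+(\epsilon-3\eta)b-O(kb/n).$$
The weight at a position equals $\kappa+\Delta$ unless its context is marked or its symbol is $[t]_b$. At such exceptional positions, $W\ge0$ and $\kappa+\Delta=O(b)$. By Lemma 4, their fraction is as small as we wish on a small ball around $X$. So there is $\delta>0$ such that whp
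$$F_W(u)\ge H_{\ell,b}+(\epsilon-4\eta)b\qquad\text{whenever }|u-X|_n\le\delta.\tag{11}$$

*A cheaper vector exists.* By Lemma 5, whp $\mathcal P_M$ has a vertex $v$. Every context of $[v]_b$ is marked, and at most $m$ of its symbols lie outside $\{0,[t]_b,1\}$. With (1), this gives
$$F_W([v]_b)\le(R+o(1))b.\tag{12}$$

We have $\limsup_jH_{\ell,j}/j\ge\bar d_o$, and $b$ takes every large integer value. So $H_{\ell,b}\ge(\bar d_o-\eta)b$ for infinitely many $n$, and for all large $n$ if the information dimension exists. Along these blocklengths, the bound (12) is eventually smaller than (11). Whp every minimizer then has $|\hat X-X|_n>\delta$. ∎

## VI. Conclusion

A divergence of $\epsilon b$ between the data and the model raises the worst-case threshold of Q-MAP by exactly $\epsilon$, until the alphabet constraint alone identifies the signal at rate $1-p_e/2$. This holds for every stationary $\Psi^*$-mixing source on $[0,1]$. An error of $\epsilon b$ in each weight raises the threshold by at most $2\epsilon$, and the constant 2 is attained. For the sources of Theorem 2, the exact threshold is given by the Rényi dimensions and the endpoint mass.

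All these thresholds concern the worst weights in the stated class, so a particular learned model may need less. The exact threshold for $\mathcal W_\infty(\epsilon)$ outside the two families of Theorem 2 remains open.
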